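# A short proof of a proximity bound in convex mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Kocuk and Morán bounded the proximity of a convex mixed-integer program with a closed, full-dimensional recession cone by $\frac{\sqrt{n_1}}{2}\left(\frac1\Psi+1\right)$, where $n_1$ is the number of integer variables and $\Psi$ measures how wide the cone is. They deduced a matching bound on the integrality gap. We prove both bounds, under the same hypotheses and with the same constants, by rounding a point and separating the result from the cone. The argument needs no optimal direction in the cone, no inscribed-ball lemma and no case distinctions. When the cone is not the whole space, one further step gives the proximity bound $\frac{\sqrt{n_1}}{2\Psi}+1$, which is smaller for $n_1\ge5$. The additive constant $1$ cannot be replaced by a smaller absolute constant.

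**Keywords** mixed-integer programming · convex programming · proximity · integrality gap · recession cone

**Mathematics Subject Classification (2020)** 90C11 · 90C25

## 1 Introduction

Let $\mathcal S\subseteq\mathbb R^n$ be a nonempty convex set, let $\alpha\in\mathbb R^n$, and write $\mathbb M=\mathbb Z^{n_1}\times\mathbb R^{n-n_1}$. We compare the values

$$\vartheta_{MIP}(\mathcal S):=\inf\{\alpha^Tx: x\in\mathcal S\cap\mathbb M\}\qquad\text{and}\qquad\vartheta(\mathcal S):=\inf\{\alpha^Tx:x\in\mathcal S\}$$

of a convex mixed-integer program (MIP) and of its continuous relaxation. Two quantities describe what is lost by imposing integrality:

- **Proximity**: for $\hat x\in\mathcal S$, the distance $\mathbf{Prox}_{\hat x}(\mathcal S):=\inf\{\|z-\hat x\|_2: z\in\mathcal S\cap\mathbb M\}$.
- **Integrality gap**: for $\vartheta(\mathcal S)>-\infty$, the difference $\mathbf{IG}(\mathcal S):=\vartheta_{MIP}(\mathcal S)-\vartheta(\mathcal S)$.

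For polyhedra with an integral constraint matrix, bounds in terms of subdeterminants go back to Cook, Gerards, Schrijver and Tardos [3]; see [9] for mixed-integer refinements. For general convex sets, Kocuk and Morán proved the following theorem. It involves the wideness $\Psi$ of the recession cone, defined in (1) below.

**Theorem 1 ([7, 8])** *Let $\mathcal S\subseteq\mathbb R^n$ be a nonempty convex set whose recession cone $\mathbf K$ is closed and full-dimensional. Let $\Psi$ be the wideness of $\mathbf K$, and put*

$$C:=\frac{\sqrt{n_1}}2\left(\frac1\Psi+1\right).$$

*(i) For every $\hat x\in\mathcal S$ there is $z\in\mathcal S\cap\mathbb M$ with $\|z-\hat x\|_2\le C$.*

*(ii) If $\vartheta(\mathcal S)>-\infty$, then $\mathbf{IG}(\mathcal S)\le\|\alpha\|_2\,C$.*

This is Theorem 2 of the revised paper [8]. Theorem 2 of the first version [7] is the case in which $n_1=n$ and $\mathbf K$ is also pointed.

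The only earlier proof we know is the one in [7, 8]. It selects a direction attaining $\Psi$, inscribes a ball in the cone along that direction, and finds a point of $\mathbb M$ in a translate of the ball. Related ideas are older. Hillier [6] searched for integer solutions by rounding points on a path into the interior of a polyhedron, and a line search of this kind also appears in [1]. Bromberger and Weidenbach [2] round the center of an inscribed cube. The parameter $\Psi$ is known in conic optimization as the width or inradius of the cone [4, 5].

This note contains the following:

- **A shorter proof of Theorem 1**: In Section 3, we bound $\Psi$ from above in terms of proximity. For this it is enough to produce one dual vector for each direction, and an infeasible rounded point supplies one.
- **A sharper bound**: In Section 4, under the hypotheses of Theorem 1 and for $\mathbf K\neq\mathbb R^n$, we replace the additive term $\sqrt{n_1}/2$ in $C$ by $1$. An example shows that no smaller absolute constant works for proximity.

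**Remark 1** *The proof in [7, 8] is already short, and ours retains its device of rounding a point on a ray from $\hat x$. The simplification comes from running the argument in the contrapositive, which makes its preparatory lemma unnecessary. Section 3.2 compares the two proofs.*

## 2 Preliminaries

### 2.1 Definitions and notation

We write $\|\cdot\|$ for the Euclidean norm and set $r:=\sqrt{n_1}/2$. The recession cone of $\mathcal S$ is the convex cone

$$\mathbf K=\{d\in\mathbb R^n: x+\lambda d\in\mathcal S\text{ for all }x\in\mathcal S,\ \lambda\ge0\},$$

so $\hat x+\mathbf K\subseteq\mathcal S$ for every $\hat x\in\mathcal S$. Its dual cone is $\mathbf K_*=\{f\in\mathbb R^n:f^Tk\ge0\text{ for all }k\in\mathbf K\}$, and its *wideness* is

$$\Psi:=\sup_{d\in\mathbf K,\ \|d\|=1}\ \ \inf_{f\in\mathbf K_*,\ \|f\|=1}f^Td.\tag{1}$$

This is the number $\Psi_{\mathbf K,\|\cdot\|_2}$ of [7, 8]. We write sup and inf because attainment will play no role. If $\mathbf K=\mathbb R^n$, then $\Psi=+\infty$ and we read $1/\Psi$ as $0$.

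If $\mathbf K$ is full-dimensional, then $\Psi>0$. Indeed, $\mathbf K$ contains a closed ball of some radius $\epsilon>0$ about some unit vector $d$, and $f^T(d-\epsilon f)\ge0$ gives $f^Td\ge\epsilon$ for all unit $f\in\mathbf K_*$.

### 2.2 Rounding and separation

A *rounding* of $y\in\mathbb R^n$ is a point obtained by replacing each of $y_1,\dots,y_{n_1}$ by a nearest integer. Ties may be broken in any way. Each of these coordinates moves by at most $1/2$, which gives our first fact.

**Fact 1** *Every rounding $z$ of $y$ satisfies $z\in\mathbb M$ and $\|z-y\|\le r$.*

The second fact is the separation theorem for a convex cone.

**Fact 2** *If $v\notin\mathbf K$, then some unit vector $f\in\mathbf K_*$ satisfies $f^Tv\le0$.*

Indeed, a point outside a nonempty convex set can be separated from it by a hyperplane [10, Theorem 11.3], so there is a unit vector $f$ with $f^Tv\le f^Tk$ for all $k\in\mathbf K$. Taking $k=0$ gives $f^Tv\le0$, and scaling $k$ gives $f\in\mathbf K_*$.

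## 3 The proximity bound for full-dimensional recession cones

### 3.1 Proof of Theorem 1

*Proof* (i) The set $(\hat x+\mathbf K)\cap\mathbb M$ is a closed subset of $\mathcal S\cap\mathbb M$. Let $P$ be its distance from $\hat x$, with $P=+\infty$ if it is empty. It suffices to show that $P\le r/\Psi+r$. If this fails, fix $t$ with

$$r/\Psi<t<P-r.$$

Let $d\in\mathbf K$ be any unit vector, and let $z$ be a rounding of $\hat x+td$. Since $\|z-\hat x\|\le t+r<P$, we have $z-\hat x\notin\mathbf K$. Hence some unit vector $f\in\mathbf K_*$ satisfies $f^T(z-\hat x)\le0$, and

$$t\,f^Td\ \le\ f^T(\hat x+td-z)\ \le\ r.$$

As $d$ was arbitrary, (1) gives $\Psi\le r/t$, contrary to the choice of $t$.

(ii) For any $\hat x\in\mathcal S$, the point $z$ from (i) gives $\vartheta_{MIP}(\mathcal S)\le\alpha^Tz\le\alpha^T\hat x+\|\alpha\|C$. Take the infimum over $\hat x\in\mathcal S$. □

### 3.2 Comparison with the earlier proof

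The earlier proof rests on Lemma 2 of [7], which is Lemma 1 of [8]. That lemma and its application involve four steps that do not occur above.

1. For a direction $d$ in the interior of $\mathbf K$, a chain of equivalences determines when a ball centered on the ray through $d$ lies in $\mathbf K$.
2. Directions on the boundary of $\mathbf K$ are treated separately, by means of a supporting hyperplane.
3. A maximizer of (1) is selected and shown to be an interior point.
4. The integrality gap is bounded in two cases, according to whether the relaxation has an optimal solution.

Steps 1–3 serve to certify that a whole ball satisfies every dual inequality. In Section 3.1 we need only one inequality, for one point, and all directions are treated alike. Step 4 disappears because (i) holds for every $\hat x\in\mathcal S$.

**Remark 2** *The same proof gives two extensions.*

- **Other lattices and norms.** *Let $\mathbb M$ be any closed set such that every point of $\mathbb R^n$ is within distance $\mu$ of it. A full-dimensional mixed-integer lattice with covering radius $\mu$ is an example. Rounding to a nearest point of $\mathbb M$ gives Theorem 1 with $C=\mu(1/\Psi+1)$. Any norm may be used, provided that $f$ and $\alpha$ are measured in the dual norm.*
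- **Cones that are not closed.** *Closedness of $\mathbf K$ was used only to ensure that the distance $P$ is attained. Without it we still obtain $\mathbf{Prox}_{\hat x}(\mathcal S)\le C$, and therefore (ii).*

## 4 A sharper bound

The additive term $r$ in Theorem 1 comes from the estimate $\|z-\hat x\|\le t+r$. We can avoid this estimate by choosing $z$ according to its own distance from $\hat x$. Nothing in this section is needed for Theorem 1.

### 4.1 Roundings along a ray

**Lemma 1** *Let $\hat x\in\mathbb R^n$, $\|d\|=1$ and $\rho\ge r$. There exist $t\ge0$ and a rounding $z$ of $\hat x+td$ such that $\rho\le\|z-\hat x\|\le\rho+1$.*

*Proof* Let $T_-$ be the set of $t\ge0$ for which some rounding of $\hat x+td$ is at distance at most $\rho$ from $\hat x$. Define $T_+$ in the same way, with distance at least $\rho$. These sets cover $[0,\infty)$, and Fact 1 gives $0\in T_-$ and $\rho+r\in T_+$. Both are closed, because roundings of points $y^k\to y$ have a subsequence converging to a rounding of $y$. Since $[0,\infty)$ is connected, there is $t\in T_-\cap T_+$.

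Thus $\hat x+td$ has roundings $z^-$ and $z^+$ with $\|z^--\hat x\|\le\rho\le\|z^+-\hat x\|$. They differ only in the way ties are broken. Changing one coordinate at a time leads from $z^-$ to $z^+$ through roundings of the same point, in steps of length $1$. The first of these at distance at least $\rho$ from $\hat x$ is at distance at most $\rho+1$. □

### 4.2 The improved bound

**Theorem 2** *Let $\mathcal S\subseteq\mathbb R^n$ be a nonempty convex set whose recession cone $\mathbf K$ is closed, full-dimensional and different from $\mathbb R^n$. Then both conclusions of Theorem 1 hold with $C$ replaced by*

$$C':=\frac{\sqrt{n_1}}{2\Psi}+1.$$

*Proof* Since $\mathbf K\ne\mathbb R^n$, Fact 2 shows that $\mathbf K_*$ contains a unit vector, so $\Psi\le1$. Define $P$ as in Section 3.1 and suppose that $P>C'$. Fix $\rho$ with $r/\Psi<\rho<P-1$, and note that $\rho>r$.

Let $d\in\mathbf K$ be any unit vector, and take $t$ and $z$ from Lemma 1. Write $z-\hat x=su$, where $\|u\|=1$ and $\rho\le s\le\rho+1<P$. Then $su\notin\mathbf K$, so some unit vector $f\in\mathbf K_*$ satisfies $f^Tu\le0$. The vectors $sd-tu$ and $td-su$ have the same squared norm, namely $s^2+t^2-2st\,d^Tu$. Therefore

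$$\rho\,f^Td\ \le\ s\,f^Td\ \le\ f^T(sd-tu)\ \le\ \|td-su\|\ =\ \|\hat x+td-z\|\ \le\ r,$$

where the first inequality uses $f^Td\ge0$. As $d$ was arbitrary, $\Psi\le r/\rho$, contrary to the choice of $\rho$. This proves (i), and (ii) follows as in Section 3.1. □

### 4.3 Tightness of the additive constant

**Example 1** Let $n_1=n\ge2$, $\varphi\in(0,\pi/2)$ and $\epsilon\in(0,1)$. Write $\bar x=(x_1,\dots,x_{n-1})$, let $e_i$ be the $i$th coordinate vector, and consider the circular cone

$$\mathbf K=\{x:\|\bar x\|\le x_n\tan\varphi\},\qquad\text{for which}\qquad\mathbf K_*=\{f:\|\bar f\|\le f_n\cot\varphi\}.$$

Every unit vector $f\in\mathbf K_*$ has $f_n\ge\sin\varphi$, so the choice $d=e_n$ shows that $\Psi\ge\sin\varphi$. The two unit vectors $(\sin\varphi)e_n\pm(\cos\varphi)e_1$ belong to $\mathbf K_*$. For any unit $d$, one of them has inner product at most $\sin\varphi$ with $d$. Hence $\Psi=\sin\varphi$.

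Put $\sigma=\sqrt{n-1}/2$, and let

$$\hat x=\left(\tfrac12,\dots,\tfrac12,\ \epsilon-\sigma\cot\varphi\right),\qquad\mathcal S=\hat x+\mathbf K.$$

Let $z\in\mathcal S\cap\mathbb Z^n$ and $v=z-\hat x$. Integrality gives $\|\bar v\|\ge\sigma$, and $v\in\mathbf K$ then gives $v_n\ge\sigma\cot\varphi$. This means that $z_n\ge\epsilon$, so $z_n\ge1$ and $v_n\ge\sigma\cot\varphi+1-\epsilon$. By the Cauchy–Schwarz inequality, $\|v\|\ge\|\bar v\|\sin\varphi+v_n\cos\varphi$. We conclude that

$$\mathbf{Prox}_{\hat x}(\mathcal S)\ \ge\ \frac{\sqrt{n-1}}{2\Psi}+(1-\epsilon)\cos\varphi.$$

Suppose now that $\mathbf{Prox}_{\hat x}(\mathcal S)\le\frac{\sqrt{n_1}}{2\Psi}+c$ holds, with an absolute constant $c$, whenever the hypotheses of Theorem 2 are satisfied. Letting $n\to\infty$ with $\varphi$ and $\epsilon$ fixed gives $c\ge(1-\epsilon)\cos\varphi$. Letting $\varphi,\epsilon\to0$ then gives $c\ge1$.

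**Remark 3** *For $\varphi=\pi/4$, Example 1 shows that the Lorentz cone has wideness $1/\sqrt2$, rather than the value $1$ stated in Lemma 4 of [7]. This does not affect Theorem 1.*

## References

1. N. L. Boland, A. C. Eberhard, F. G. Engineer, M. Fischetti, M. W. P. Savelsbergh, and A. Tsoukalas. Boosting the feasibility pump. Preprint, *Optimization Online*, 2012.
2. M. Bromberger and C. Weidenbach. Fast cube tests for LIA constraint solving. In *Automated Reasoning (IJCAR 2016)*. Springer, 2016.
3. W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34(3):251–264, 1986.
4. R. M. Freund and J. R. Vera. Condition-based complexity of convex optimization in conic linear form via the ellipsoid algorithm. *SIAM Journal on Optimization*, 10(1):155–176, 1999.
5. R. Henrion and A. Seeger. Condition number and eccentricity of a closed convex cone. *Mathematica Scandinavica*, 109:285–308, 2011.
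6. F. S. Hillier. Efficient heuristic procedures for integer linear programming with an interior. *Operations Research*, 17(4):600–637, 1969.
7. B. Kocuk and D. A. Morán R. Proximity results in convex mixed-integer programming. Preprint, *Optimization Online*, 2024; earlier version of arXiv:2501.00638.
8. B. Kocuk and D. A. Morán Ramírez. On the integrality gap of convex mixed-integer programs. arXiv:2501.00638, revised version.
9. J. Paat, R. Weismantel, and S. Weltge. Distances between optimal solutions of mixed-integer programs. *Mathematical Programming*, 179(1):455–468, 2020.
10. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
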